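# Separation of scales in the spectral fluctuations of the Sachdev-Ye-Kitaev model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study individual realizations of the Sachdev-Ye-Kitaev (SYK) model with $N$ Majorana fermions, Gaussian couplings and fixed even $q\ge4$, normalized to unit spectral variance. Numerical work suggests that the large sample-to-sample fluctuations of the spectral density are carried by only about $N$ long-wavelength modes. We prove this at polynomially fine resolution. After smoothing on any scale between $N^{1-q/2}$ and $1$, a fit with $O(N)$ Q-Hermite polynomials reproduces the density of a realization with mean square error $e^{-cN}$. No fixed set of $o(N/\log N)$ functions achieves this. The result follows from a bound on the spectral form factor: normalized to one at $t=0$, it is at most $C\exp(-c\min\{t^2,N,N^{(q+1)/2}/|t|\})$. For $q=4$ it therefore stays exponentially small throughout $N^{1/2}\le t\le N^{3/2}$. The proof uses an almost monotone quantity built from the momenta conjugate to the couplings. We do not prove that the remaining fluctuations have random matrix statistics.

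## 1 Introduction

The SYK model [1,2] is studied both as a solvable theory of strongly interacting fermions and as a model of two-dimensional gravity. Much of the evidence that it is chaotic comes from its eigenvalues, whose short-range correlations agree numerically with random matrix theory (RMT) [3,4]. At longer range this agreement fails. The Hamiltonian has $2^{N/2}$ eigenvalues but only $\binom Nq$ couplings, so the spectrum moves collectively from one realization to the next. The simplest such motion is an overall rescaling [5–7].

Jia and Verbaarschot [8] investigated what lies beyond the rescaling. They expanded the density of each realization in Q-Hermite polynomials and found, for $N=32$ and $q=4$, that eight terms remove the nonuniversal fluctuations. From one class of double-trace diagrams they estimated that the number of these modes grows like $N$, up to a logarithm. They left a full explanation of this separation of scales open. Later work classified the collective modes perturbatively [9] and extracted them numerically [10].

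Low-order moments determine the long-wavelength modes, but they cannot exclude further structure on fine scales. That requires control of the spectral form factor at late times, where little is known rigorously for fixed $q$. Feng, Tian and Wei obtained the global density and a central limit theorem [11], and He obtained the free energy at real temperatures [12]. The closest result is the local law of Benigni and Cipolloni [13]. In our units it applies on scales above $N^{-1/2}$, has errors that are inverse powers of $N$, and controls the form factor for $t\lesssim\sqrt{\log N}$. Bounds of this precision cannot detect the separation of scales, because the collective modes themselves have polynomial size.

The aim of this paper is to prove the separation of scales for fixed even $q$, with exponential accuracy and at polynomially fine resolution. For $q=4$ we show that $O(N)$ modes describe the density at resolution $1/N$ up to an exponentially small error. The main step is to show that the form factor remains exponentially small up to $t=N^{(q-1)/2}$.

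Our strategy is to regard $e^{itH}$ as a wave function of the couplings and to follow the conjugate momenta. During the initial decay these momenta become correlated with the fermions. For even $q$ this correlation can be undone only very slowly. This is a positive commutator argument in the spirit of Mourre [14], and the commutator is a finite-$N$ relative of one in the chord algebra of Lin and Stanford [15]. The new ingredient is to measure the correlation with an exponential taken in the exterior algebra, which makes the argument accurate to exponential order. We also use the fermionic convolution going back to Hudson [16], and we adapt the comparison with classical dynamics of Cai, Zhan and Zlokapa [17].

The model is defined in section 2 and the results are stated in section 3. The exterior exponential is introduced in section 4 and applied to the form factor in section 5. The long-wavelength modes are counted in section 6, and section 7 contains concluding remarks. Two technical estimates are proved in the appendices.

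## 2 The SYK model

Let $N$ be even, and let $\gamma_1,\dots,\gamma_N$ be Hermitian matrices of size $D=2^{N/2}$ with $\{\gamma_i,\gamma_j\}=2\delta_{ij}$. The ordered products $\gamma_S$, $S\subset\{1,\dots,N\}$, are orthonormal for $(A,B)=\operatorname{tr}A^*B$, where $\operatorname{tr}=D^{-1}\operatorname{Tr}$. We write $\|\cdot\|$ for the operator norm of a matrix and $\|\cdot\|_2$ for the norm of this inner product.

Fix an even $q\ge2$. With $M=\binom Nq$ and $\Gamma_\alpha=i^{q/2}\gamma_\alpha$ for $|\alpha|=q$, set

$$H(v)=M^{-1/2}\sum_\alpha v_\alpha\Gamma_\alpha,\qquad v\in\mathbb R^M. \tag{2.1}$$

The SYK Hamiltonian is $H=H(J)$ with independent standard Gaussian $J_\alpha$. The ensemble average is denoted by $\langle\cdot\rangle$. Since $H$ has unit variance, one unit of the usual SYK time corresponds to $t\sim\sqrt N$. The Hamiltonian commutes with the chirality matrix $\gamma_c$, and the normalized trace over a block is $\operatorname{tr}_\pm A=\operatorname{tr}(1\pm\gamma_c)A$.

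Throughout, $N$ is sufficiently large and all constants depend only on $q$. Wick's theorem gives

$$\langle\operatorname{tr}H^{2k}\rangle\le(2k-1)!!,\qquad \langle\operatorname{tr}e^{aH}\rangle\le e^{a^2/2}. \tag{2.2}$$

We also need the known bound on the commutation index [18], which we rederive in appendix B:

$$\|H(v)\|\le\kappa|v|,\qquad \kappa= CN^{-q/4}. \tag{2.3}$$

Let $A\otimes B$ act on matrices by $u\mapsto AuB$, and define

$$\mathcal S=\frac1M\sum_\alpha\Gamma_\alpha\otimes\Gamma_\alpha,\qquad y_i=\gamma_i\otimes\gamma_i,\qquad \bar y=\frac1N\sum_iy_i .$$

The eigenvalues of $\mathcal S$ are the Fierz coefficients $T_m$ of [8]. The $y_i$ are commuting Hermitian involutions, and $\bar y\gamma_S=(1-2|S|/N)\gamma_S$ for even $|S|$.

**Lemma 1.** $\mathcal S\ge\frac12\bar y^{\,q}-CN^{-q/2}$.

*Proof.* Let $f_k$ be the average of $\prod_{i\in S}y_i$ over $|S|=k$. Then $\mathcal S=f_q$ and $(N-k)f_{k+1}=N\bar yf_k-kf_{k-1}$. By induction,

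$$f_q=\sum_{j=0}^{q/2}a_jN^{-j}\bar y^{\,q-2j},\qquad a_0\ge1,\quad |a_j|\le C.$$

Since $q$ is even, Young's inequality absorbs the terms with $j\ge1$. ∎

## 3 Spectral density and spectral form factor

The form factor of a block is $\langle|Z(t)|^2\rangle$, where $Z(t)=\operatorname{tr}_\pm e^{itH}$. It includes the disconnected part, so an upper bound on it controls individual realizations.

**Theorem 1.** *Fix an even $q\ge2$. For all large even $N$, all real $t$ and every deterministic matrix $B$ with $\|B\|\le1$,*

$$\big\langle|\operatorname{tr}(e^{itH}B)|^2\big\rangle\le C\exp\Big(-c\min\Big\{t^2,\;N,\;\frac{N^{(q+1)/2}}{|t|}\Big\}\Big). \tag{3.1}$$

*In particular, $\langle|Z(t)|^2\rangle$ obeys a bound of the same form.*

To state the consequence for the spectrum, smooth the normalized density of a block on the scale $w$:

$$\rho_w(x)=\operatorname{tr}_\pm\frac{e^{-(x-H)^2/2w^2}}{\sqrt{2\pi}\,w}.$$

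The Q-Hermite weight [3,8] is proportional to

$$W(x)=\sqrt{1-\tfrac14(1-\eta)x^2}\;\prod_{k\ge1}\Big(1-\frac{(1-\eta)\eta^kx^2}{(1+\eta^k)^2}\Big), \tag{3.2}$$

where $\eta=T_q=1-2q^2/N+O(N^{-2})$. Its orthogonal polynomials are denoted by $H_k^\eta$.

As in [8], we fit each realization by least squares and leave the tails out of the fit. We do count the tails in the error. With $L=\sqrt{K/40}$, define

$$R_K=\min_{c_0,\dots,c_K}\int_{\mathbb R}\Big(\rho_w(x)-\mathbf 1_{|x|\le L}\,W(x)\sum_{k=0}^Kc_kH_k^\eta(x)\Big)^2dx. \tag{3.3}$$

**Theorem 2.** *Fix an even $q\ge2$. There is $b\in(0,1)$ such that, for large even $N$,*

$$\langle R_K\rangle\le Cw^{-1}e^{-cK}\qquad\text{whenever}\quad 1\le K\le bN,\quad K^{3/2}N^{-(q+1)/2}\le w\le1 .$$

*In particular, $K=\lfloor bN\rfloor$ gives $\langle R_K\rangle\le e^{-c'N}$ for every $w\in[N^{1-q/2},1]$.*

For $q\ge4$ this is not an effect of the smoothing. At the finest resolution the fitting window contains of order $N^{(q-1)/2}$ resolution cells, which is far more than the number of modes. Markov's inequality turns the last bound into a statement about all but an exponentially small fraction of realizations.

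The number of modes is optimal up to a logarithm, whatever basis is used.

**Theorem 3.** *Fix an even $q\ge2$. For large even $N$, $0<w\le1$, $1\le K\le N$ and every deterministic real subspace $\mathcal Q\subset L^2(\mathbb R)$ of dimension at most $K$,*

$$\langle\operatorname{dist}(\rho_w,\mathcal Q)^2\rangle\ge N^{-CK}.$$

## 4 The exterior exponential

Define the exterior product of matrices by bilinear extension of

$$\gamma_S\wedge\gamma_T=\begin{cases}\gamma_S\gamma_T,&S\cap T=\emptyset,\\0,&\text{otherwise.}\end{cases}$$

It is associative, and even elements commute with everything under $\wedge$. For even $V$ put $\exp_\wedge V=\sum_kV^{\wedge k}/k!$, and let

$$F_\mu(p)=\exp_\wedge\big(\mu H(p)\big).$$

This is a polynomial in $\mu$ and $p$, and it is Hermitian when they are real. It satisfies

$$\operatorname{tr}F_\mu=1,\qquad F_\mu(p+s)=F_\mu(p)\wedge F_\mu(s),\qquad \frac{\partial F_\mu}{\partial p_\alpha}=\frac{\mu}{\sqrt M}\,\Gamma_\alpha\wedge F_\mu. \tag{4.1}$$

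Let $\mathcal N_a\gamma_S=a^{|S|}\gamma_S$ and $\mathcal N=\mathcal N_{1/\sqrt2}$. The convolution of two matrices is

$$A\boxtimes\omega=\mathcal NA\wedge\mathcal N\omega .$$

It is symmetric on even matrices. Note that $\mathcal NF_\mu=F_{2^{-q/2}\mu}$.

**Lemma 2.** *If $\omega$ is even and positive semidefinite, then $A\mapsto A\boxtimes\omega$ is completely positive.*

*Proof.* Introduce $N$ further Majorana fermions $\gamma_i'$, and let $\omega'$ be the copy of $\omega$ built from them. Being even, $\omega'$ commutes with every $\gamma_i$. Hence $A\mapsto A\omega'=\omega'^{1/2}A\,\omega'^{1/2}$ is completely positive.

Put $\gamma_i^\pm=(\gamma_i\pm\gamma_i')/\sqrt2$. The conditional expectation onto the algebra generated by the $\gamma_i^+$ is also completely positive. It deletes all monomials containing some $\gamma_i^-$. Since $\gamma_i\gamma_i'=-\gamma_i^+\gamma_i^-$, it sends $\gamma_S\gamma_T'$ to $2^{-(|S|+|T|)/2}\gamma_S^+\wedge\gamma_T^+$. The composition of the two maps is $A\mapsto A\boxtimes\omega$. ∎

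**Lemma 3.** $\|F_\mu(p)-1\|\le\exp(2^q|\mu|\,\|H(p)\|)-1$.

*Proof.* For $a\in[-1,1]$, the map $\mathcal N_a$ is an average of automorphisms $\gamma_i\mapsto\pm\gamma_i$, so it is a contraction. With $V=\mu H(p)$, the polynomial $a\mapsto\mathcal N_a(V^k)$ has degree at most $qk$ and is bounded by $\|V\|^k$ on $[-1,1]$. Its coefficient of $a^{qk}$ is $V^{\wedge k}$. Chebyshev's bound on leading coefficients gives $\|V^{\wedge k}\|\le2^{qk}\|V\|^k$. Summing over $k$ proves the claim. ∎

Lemma 3 gives positivity only when $\|\mu H(p)\|$ is of order one. For Gaussian $p$, positivity persists until this norm is of order $N$.

**Proposition 4.** *There is $\theta>0$ with the following property. For each $\lambda\in(0,\theta\sqrt N]$ there is a compact set $\mathcal G\subset\mathbb R^M$, of standard Gaussian measure at least $1-e^{-N}$, on which*

1. $\|H(p)\|\le C\sqrt N$;
2. $F_\mu(p)>0$ *for all real* $|\mu|\le\theta\sqrt N$;
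3. $\operatorname{tr}\big(F_{-\lambda}(p)^{-1}\big)\le Ce^{C\lambda^2}$.

The proof is given in appendix A.

## 5 Bound on the spectral form factor

In this section we prove Theorem 1. Since $H$ and $-H$ have the same distribution, we may take $t>0$. Set

$$\lambda=\epsilon\min\{t,\sqrt N,N^{q/2}/t\}, \tag{5.1}$$

where $\epsilon>0$ is a sufficiently small constant. Let $\mathcal G$ be the corresponding set of Proposition 4.

### 5.1 Momentum representation

Let $g$ be the standard Gaussian density on $\mathbb R^M$. On matrix-valued functions we use the unitary Fourier transform

$$\mathcal F\psi(p)=(4\pi)^{-M/2}\int e^{-ip\cdot J/2}\psi(J)\,dJ ,$$

which leaves $\sqrt g$ invariant. Define the unitary group $V_\tau=\mathcal Fe^{i\tau H(J)}\mathcal F^{-1}$, with $e^{i\tau H(J)}$ acting by left multiplication. Plancherel's theorem gives

$$\big\langle|\operatorname{tr}(e^{itH}B)|^2\big\rangle=\int|\operatorname{tr}\big((V_t\sqrt g)(p)\,B\big)|^2\,dp .$$

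We truncate the initial data and work with $u_\tau=V_\tau(\mathbf 1_{\mathcal G}\sqrt g)$. By unitarity, $u_\tau$ differs from $V_\tau\sqrt g$ by at most $e^{-N/2}$ in $L^2$. Therefore

$$\big\langle|\operatorname{tr}(e^{itH}B)|^2\big\rangle\le2\int|\operatorname{tr}(u_tB)|^2dp+2e^{-N}. \tag{5.2}$$

The function $u_\tau$ takes values in the even matrices and solves

$$\partial_\tau u=-\frac2{\sqrt M}\sum_\alpha\Gamma_\alpha\frac{\partial u}{\partial p_\alpha}. \tag{5.3}$$

This equation has a finite speed of propagation. For real $J$ and $J'$, (2.3) gives $\|e^{i\tau H(J+iJ')}\|\le e^{\tau\kappa|J'|}$. By the Paley–Wiener–Schwartz theorem [19], $V_\tau$ is convolution with a distribution supported in the ball of radius $2\tau\kappa$. For $0\le\tau\le t$, every point of the support of $u_\tau$ thus has the form

$$p=p_0+s,\qquad p_0\in\mathcal G,\qquad\|H(s)\|\le2t\kappa^2\le CtN^{-q/2}. \tag{5.4}$$

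### 5.2 An almost monotone quantity

Define

$$\Phi(p)=F_{-\lambda}(p),\qquad\Omega(p)=F_{-2^{q/2}\lambda}(p),$$

so that $\Phi=\mathcal N\Omega$. For $p$ as in (5.4), equation (4.1) gives

$$\Omega(p)=F_{-2^q\lambda}(p_0)\boxtimes F_{-2^q\lambda}(s).$$

The first factor is positive by Proposition 4. Since $\lambda\|H(s)\|\le C\epsilon$, Lemma 3 places the second factor between $\frac12$ and $\frac32$. Lemma 2 then yields

$$0\le\tfrac12\Omega(p_0)\le\Omega(p)\le\tfrac32\Omega(p_0).$$

Applying the positive map $\mathcal N$ gives $\Phi(p)\ge\frac12\Phi(p_0)>0$. Together with Lemma 3 and Proposition 4, we obtain on the support of $u_\tau$

$$\Omega(p)\ge0,\qquad\|\Omega(p)\|\le Ce^{C\epsilon N},\qquad\operatorname{tr}\Phi(p)^{-1}\le Ce^{C\lambda^2}. \tag{5.5}$$

The quantity we follow is

$$\mathcal E(\tau)=\int\operatorname{tr}\big(u_\tau\Phi\,u_\tau^*\big)\,dp .$$

It is nonnegative, and $\mathcal E(0)\le1$ because $\operatorname{tr}\Phi=1$. Using (5.3), integrating by parts and applying (4.1), we find

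$$\mathcal E'=\frac2{\sqrt M}\sum_\alpha\int\operatorname{tr}\Big(u^*\Gamma_\alpha u\,\frac{\partial\Phi}{\partial p_\alpha}\Big)dp=-\frac{2\lambda}M\sum_\alpha\int\operatorname{tr}\big(u^*\Gamma_\alpha u\,(\Gamma_\alpha\wedge\Phi)\big)\,dp. \tag{5.6}$$

This holds directly for smooth compactly supported data. Its integrated form extends to our data by approximation in $L^2$, since all supports stay in a fixed compact set.

Now define a map on operators acting on matrices by

$$\Lambda_p(A\otimes A')=A\otimes\big(A'\boxtimes\Omega(p)\big).$$

By (5.5) and the complete positivity in Lemma 2, $\Lambda_p$ preserves positivity. We have $1\boxtimes\Omega=\Phi$ and $\Gamma_\alpha\boxtimes\Omega=2^{-q/2}\,\Gamma_\alpha\wedge\Phi$. Hence

$$\mathcal E=\int\big(u,\Lambda_p(1)u\big)\,dp,\qquad\mathcal E'=-2^{1+q/2}\lambda\int\big(u,\Lambda_p(\mathcal S)u\big)\,dp. \tag{5.7}$$

This is the reason for using the exterior exponential: $\mathcal E$ and $\mathcal E'$ are images of $1$ and $\mathcal S$ under the same positive map.

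Lemma 1 now gives $\mathcal E'\le C\lambda N^{-q/2}\mathcal E$. Since $\lambda tN^{-q/2}\le\epsilon$, we conclude that

$$\mathcal E(t)\le C\,\mathcal E(\tau)\qquad\text{for all }0\le\tau\le t. \tag{5.8}$$

### 5.3 The initial decay

Let $t_1=\min\{t,\sqrt{N/(100q)}\}$. We show that $\mathcal E$ decays at a rate of order $\lambda$ on $[0,t_1]$.

Let $\Pi$ be the spectral projection onto $|\bar y|<\frac14$. Lemma 1 implies $\mathcal S\ge4^{-q-1}-\Pi$, so for some $a>0$,

$$\mathcal E'\le-a\lambda\mathcal E+C\lambda\int\big(u,\Lambda_p(\Pi)u\big)\,dp. \tag{5.9}$$

Applying Lemma 2 to $\|\Omega\|-\Omega$ gives $\Lambda_p(\Pi)\le\|\Omega(p)\|\,\Pi'$, where $\Pi'=(\mathrm{id}\otimes\mathcal N)(\Pi)$.

The map $\mathrm{id}\otimes\mathcal N$ multiplies $\prod_{i\in S}y_i$ by $2^{-|S|/2}$. Thus $\Pi'$ is again a function of the $y_i$. Its value is the probability that independent signs with means $y_i/\sqrt2$ have an average of modulus less than $\frac14$. On even strings $\gamma_S$ with $|S|\le N/4$ we have $\bar y\ge\frac12$, and Hoeffding's inequality bounds this probability by $e^{-N/200}$. If $Q$ projects onto the strings with $|S|>N/4$, then

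$$(u,\Pi'u)\le e^{-N/200}\|u\|_2^2+\|Qu\|_2^2 .$$

Long strings occur in $H^k$ only for $k>N/4q$. For such $k$ and $\tau\le t_1$ we have $\tau^2\le k/25$. By (2.2),

$$\big\langle\|Qe^{i\tau H}\|_2^2\big\rangle^{1/2}\le\sum_{k>N/4q}\frac{\tau^k\sqrt{(2k-1)!!}}{k!}\le\sum_{k>N/4q}\Big(\frac{2e\tau^2}k\Big)^{k/2}\le2^{1-N/4q}.$$

The projection $Q$ commutes with $\mathcal F$, and the truncation adds at most $e^{-N/2}$. It follows that

$$\int(u_\tau,\Pi'u_\tau)\,dp\le Ce^{-2c_1N},$$

with $c_1>0$ independent of $\epsilon$.

For small $\epsilon$, (5.5) bounds the last term of (5.9) by $C\lambda e^{-c_1N}$. Integrating gives

$$\mathcal E(t_1)\le e^{-a\lambda t_1}+Ce^{-c_1N}. \tag{5.10}$$

### 5.4 Proof of Theorem 1

The Cauchy–Schwarz inequality and $\|B\|\le1$ give

$$|\operatorname{tr}(uB)|^2\le\operatorname{tr}(u\Phi u^*)\operatorname{tr}(B^*\Phi^{-1}B)\le\operatorname{tr}(u\Phi u^*)\operatorname{tr}\Phi^{-1}.$$

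Combining this with (5.2), (5.5), (5.8) and (5.10), we obtain

$$\big\langle|\operatorname{tr}(e^{itH}B)|^2\big\rangle\le Ce^{C\lambda^2}\big(e^{-a\lambda t_1}+e^{-c_1N}\big)+2e^{-N}.$$

By (5.1), $\lambda\le C\epsilon t_1$ and $\lambda^2\le\epsilon^2N$. For small $\epsilon$, the prefactor therefore uses up at most half of either exponent. Finally,

$$\lambda t_1\ge c\,\epsilon\min\{t^2,N,N^{(q+1)/2}/t\},$$

which proves (3.1). The statement for $Z$ follows by taking $B=(1\pm\gamma_c)/2$. ∎

The order $N$ of the exponent cannot be improved on $[\sqrt N,2\sqrt N]$. The function $e^{it\|H\|}Z(t)$ is bounded by one in the upper half plane, and $Z(i\sqrt N)\ge1$ by Jensen's inequality. The Poisson inequality at $i\sqrt N$ then bounds a weighted mean of $\log|Z|$ over this interval from below by $-C\sqrt N\|H\|$. Since (2.2) implies $\langle\|H\|\rangle\le C\sqrt N$, the form factor exceeds $e^{-CN}$ somewhere in the interval.

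## 6 Long-wavelength fluctuations

Both proofs in this section use the following consequence of (2.2), valid for $w\le1$:

$$\Big\langle\int_{|x|>\ell}\rho_w\,dx\Big\rangle\le4e^{-\ell^2/4}. \tag{6.1}$$

### 6.1 Convergence of the Q-Hermite fit

We prove Theorem 2. Write $\rho_w=\rho^<+\rho^>$, where

$$\rho^<(x)=\frac1{2\pi}\int_{|t|\le L}Z(t)\,e^{-w^2t^2/2}e^{-itx}\,dt .$$

*Short wavelengths.* Put $t_*=N^{(q+1)/2}/K$. For $L\le|t|\le t_*$, Theorem 1 gives $\langle|Z(t)|^2\rangle\le Ce^{-cK}$. For $|t|\ge t_*$, the assumption on $w$ gives $w^2t^2\ge K$. In both cases

$$\langle|Z(t)|^2\rangle\,e^{-w^2t^2}\le Ce^{-cK}e^{-w^2t^2/2}.$$

By Plancherel's theorem,

$$\big\langle\|\rho^>\|_{L^2}^2\big\rangle\le Cw^{-1}e^{-cK}. \tag{6.2}$$

*Long wavelengths.* On the complex disc $|z|\le2L$ we have $|\rho^<(z)|\le Le^{2L^2}$. Choose $b$ so small that $(1-\eta)L^2\le\frac12$. Each factor in (3.2), including the one under the root, then has the form $1-\delta$ with $|\delta|\le\frac12$.

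Using $|1-\delta|\ge e^{-2|\delta|}$ and $\sum_{k\ge1}(1-\eta)\eta^k\le1$, we find that $W$ is holomorphic on the disc and $|W(z)|\ge e^{-3|z|^2}$. Hence $|\rho^</W|\le Le^{14L^2}$ there.

Let $\pi_K$ be the Taylor polynomial of $\rho^</W$ of degree $K$. Since $0<W\le1$ on $[-L,L]$, Cauchy's estimate gives

$$\sup_{|x|\le L}|\rho^<-W\pi_K|\le L\,e^{14L^2}2^{-K}\le Le^{-K/3}. \tag{6.3}$$

The polynomial $\pi_K$ is a linear combination of $H_0^\eta,\dots,H_K^\eta$, so it is admissible in (3.3).

*Tails.* Let $I=\int_{|x|>L}\rho_w^2\,dx$. On the real line $|\rho^<|\le L$ and $\rho_w\ge0$, so

$$I\le L\int_{|x|>L}\rho_w\,dx+\sqrt I\,\|\rho^>\|_{L^2}.$$

This implies $I\le2L\int_{|x|>L}\rho_w\,dx+\|\rho^>\|_{L^2}^2$. Combining it with (6.1)–(6.3) proves the theorem. ∎

### 6.2 A lower bound from scale fluctuations

We prove Theorem 3. For a real polynomial $\pi(x)=\sum_{j=0}^Kb_jx^{2j}$, let $\pi_w=e^{-w^2\partial_x^2/2}\pi$. Then

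$$\int\pi_w\rho_w\,dx=\operatorname{tr}_\pm\pi(H).$$

There are $K+1$ free coefficients. We can therefore choose them so that $\max_j|b_j|=1$ and $\pi_w\mathbf 1_{[-N,N]}$ is orthogonal to $\mathcal Q$.

The polynomial $\pi_w(x)$ is the mean of $\pi(x+iw\xi)$ over a standard Gaussian $\xi$. Thus $|\pi_w(x)|\le(C|x|+C\sqrt K)^{2K}$. Split the integral at $|x|=N$, using orthogonality inside and (6.1) outside. This gives

$$\big\langle(\operatorname{tr}_\pm\pi(H))^2\big\rangle\le N^{CK}\big(\langle\operatorname{dist}(\rho_w,\mathcal Q)^2\rangle+e^{-N^2/8}\big). \tag{6.4}$$

Now write $H=\sqrt R\,H_0$ with $R=|J|^2/M$, so that $R$ and $H_0$ are independent. For $N>2q$ we have $\operatorname{tr}_\pm H_0^2=1$, and hence $\operatorname{tr}_\pm H_0^{2j}\ge1$. Given $H_0$,

$$\operatorname{tr}_\pm\pi(H)=\sum_jb_j\big(\operatorname{tr}_\pm H_0^{2j}\big)R^j$$

is a polynomial in $R$ of degree at most $K$, with some coefficient of modulus at least one.

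The density of $R$ is bounded below by a constant on $[1,1+M^{-1/2}]$. Expansion in Legendre polynomials shows that the coefficients of any polynomial of degree at most $K$ are bounded by $(C\sqrt M)^{K+1}$ times its $L^2$ norm on this interval. The left side of (6.4) is therefore at least $N^{-CK}$. Since $K\le N$, the term $e^{-N^2/8}$ is negligible, and the theorem follows. ∎

## 7 Discussion and conclusions

We have shown that, at polynomially fine resolution, the spectral density of an SYK realization splits into $O(N)$ long-wavelength modes and an exponentially small remainder. This establishes the separation of scales seen in [8] in that range, and it fixes the required number of modes between $cN/\log N$ and $CN$.

The mechanism involves the same Fierz coefficients $T_m$ as the nested diagrams of [4,8]. Those diagrams are governed by the largest $T_m$. Our argument uses the smallest, which for even $q$ is no less than $-CN^{-q/2}$. This is why the initial decay cannot be reversed for a long time. No solution of the Schwinger-Dyson equations is needed.

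Two questions remain open.

1. Our bound becomes trivial at $t\sim N^{(q+1)/2}$. We regard this as a limitation of the method. We have no information at resolutions comparable to the level spacing, and the Thouless energy after unfolding is not determined.
2. We have not shown that the remainder has RMT statistics. That would require an accuracy of order $2^{-N}$ rather than $e^{-cN}$. Our proofs also apply to $q=2$, so any such result will need an ingredient that distinguishes the interacting model from the free one.

## A Positivity of the exterior exponential

We prove Proposition 4. Write $P=H(p)$ and $F=F_\mu(p)$, and consider the power series

$$X(\mu)=F^{-1}\partial_\mu F=F^{-1}(P\wedge F)=\sum_{j\ge0}X_j\mu^j,\qquad X_0=P.$$

We first bound its coefficients by those of a commutative problem, adapting the comparison used for Heisenberg evolution in [17]. We then deduce that $F$ is invertible.

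### A.1 Comparison with a classical equation

For a matrix $O$ of parity $(-1)^O$, we have

$$\gamma_i\wedge O=\tfrac12\big(\gamma_iO+(-1)^OO\gamma_i\big),\qquad\partial_iO:=\tfrac12\big(\gamma_iO-(-1)^OO\gamma_i\big),$$

and $\partial_i$ is an antiderivation of $\wedge$.

Put $\tilde\gamma_i=F^{-1}\gamma_iF$, and let $\tilde\gamma_T$ denote ordered products of these matrices. Iterating the first identity gives

$$F^{-1}(\gamma_S\wedge F)=2^{-|S|}\sum_{T\subset S}\pm\,\tilde\gamma_T\,\gamma_{S\setminus T}.$$

Moreover, $\partial_iF=\mu\,\partial_iP\wedge F$ and $F^{-1}\partial_iF=\frac12(\tilde\gamma_i-\gamma_i)$. With phases $\phi$ of modulus one that depend only on the index sets, it follows that

$$\tilde\gamma_i=\gamma_i+\frac{2\mu}{\sqrt M}\sum_{\alpha\ni i}p_\alpha\,2^{1-q}\sum_{T\subset\alpha\setminus i}\phi\,\tilde\gamma_T\gamma_{(\alpha\setminus i)\setminus T},$$

$$X=\frac1{\sqrt M}\sum_\alpha p_\alpha\,2^{-q}\sum_{T\subset\alpha}\phi\,\tilde\gamma_T\gamma_{\alpha\setminus T}.$$

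Solving these equations order by order in $\mu$, without collecting terms, gives

$$X_j=\sum_\nu d_\nu\,p^\nu U_\nu .$$

Here $d_\nu\ge0$, each $p^\nu$ is a monomial of degree $j+1$, and each $U_\nu$ is unitary.

Replacing every $\gamma_i$ and every phase by $1$ produces the scalars $\chi_j=\sum_\nu d_\nu p^\nu$. They are the Taylor coefficients of $h(\zeta(\mu))$, where

$$h(\zeta)=\frac1{\sqrt M}\sum_\alpha p_\alpha\prod_{i\in\alpha}\zeta_i,\qquad\zeta=(1,\dots,1)+\mu\nabla h(\zeta), \tag{A.1}$$

and $\zeta_i$ replaces $(\gamma_i+\tilde\gamma_i)/2$. Gaussian averages of monomials are nonnegative, and normalized traces of unitaries have modulus at most one. Therefore

$$\big\langle\operatorname{tr}(X_j^*X_j)^n\big\rangle\le\big\langle\chi_j^{2n}\big\rangle. \tag{A.2}$$

Let $\|p\|_{\rm inj}$ be the supremum, over real unit vectors, of the symmetric $q$-linear form associated with $\sqrt M\,h$. Each value of this form is Gaussian with bounded variance. A net of size $C^N$ gives $\langle\|p\|_{\rm inj}^m\rangle\le(C(N+m))^{m/2}$.

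Put $Y=C\|p\|_{\rm inj}/\sqrt N$, so that $\langle Y^m\rangle\le C^m$ for $m\le4N$. On the complex ball $|\zeta|\le2\sqrt N$,

$$|h|\le\sqrt N\,Y,\qquad|\nabla h|\le Y,\qquad\|\nabla^2h\|\le Y/\sqrt N.$$

For $|\mu|\le\sqrt N/2Y$, the right side of the second equation in (A.1) is a contraction of this ball. Its fixed point is holomorphic in $\mu$, and Cauchy's estimate gives

$$|\chi_j|\le N\big(2Y/\sqrt N\big)^{j+1}.$$

For $j<N$ take $n=\lceil N/(j+1)\rceil$, so that $2N\le2n(j+1)\le4N$. By (A.2) and Markov's inequality, for $A$ large,

$$\operatorname{Prob}\Big(\|X_j\|>N\big(A/\sqrt N\big)^{j+1}\Big)\le2^{N/2}(C/A)^{2N}.$$

Fix $A$ large enough and put $r=\sqrt N/A$. Outside an event of probability $e^{-2N}$,

$$\|X_j\|\le Nr^{-j-1}\qquad(0\le j<N). \tag{A.3}$$

The case $j=0$ is assertion 1.

### A.2 Invertibility

Assume (A.3). From $\partial_\mu F=FX$ and $\partial_\mu F^{-1}=-XF^{-1}$, the Taylor coefficients of both $F$ and $F^{-1}$ up to order $N$ are bounded in norm by those of $(1-\mu/r)^{-N}$. For $|\mu|\le r/64$, their terms of order $k\le N$ thus have norm at most $2^N32^{-k}$.

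The polynomial $F$ has degree at most $N$. Let $\Psi$ be the Taylor polynomial of $F^{-1}$ of degree $N$. Then $F\Psi-1$ contains only terms of order greater than $N$, and

$$\|F\Psi-1\|\le(N+1)^2\,4^N32^{-N}\le\tfrac12 .$$

So $F$ is invertible on the whole disc $|\mu|\le r/64$, with $\|F^{-1}\|\le2^{N+2}$. For real $\mu$ it is Hermitian, and it equals $1$ at $\mu=0$. By continuity it is positive, which is assertion 2.

### A.3 The trace of the inverse

On the same disc $\|X\|\le C4^N/r$. Cauchy's estimate gives $\|X_j\|\le Cr^{-1}(256/r)^j$ for $j\ge N$. Together with (A.3), this implies

$$\|X(\mu)-P\|\le C|\mu|\qquad\text{for }|\mu|\le\theta\sqrt N,\quad\theta=\frac1{512A}.$$

Solving $\partial_\mu F^{-1}=-XF^{-1}$ by the product formula expresses $F_{-\lambda}^{-1}$ as the limit, as $n\to\infty$, of an ordered product of $n$ factors

$$e^{\lambda P/n}\,e^{\lambda(X(\mu_k)-P)/n},\qquad|\mu_k|\le\lambda .$$

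Apply Hölder's inequality with the normalized Schatten $n$-norm on the first exponential and the operator norm on the second. The result is

$$\operatorname{tr}F_{-\lambda}^{-1}\le e^{C\lambda^2}\operatorname{tr}e^{\lambda P}.$$

By (2.3), the function $p\mapsto\log\operatorname{tr}e^{\lambda H(p)}$ is $\lambda\kappa$-Lipschitz. By (2.2), its mean is at most $\lambda^2/2$. Gaussian concentration shows that, outside an event of probability $e^{-2N}$,

$$\log\operatorname{tr}e^{\lambda P}\le\tfrac12\lambda^2+2\lambda\kappa\sqrt N\le\lambda^2+C. \tag{A.4}$$

This proves assertion 3. We take $\mathcal G$ to be the set where (A.3) and (A.4) hold, intersected with a sufficiently large closed ball. ∎

## B The norm bound

We prove (2.3). Let $\beta_k$ be the smallest constant such that $\|A\|\le\beta_k|v|$ for all $A=\sum_{|S|=k}v_S\gamma_S$ with real coefficients. Thus $\beta_0=1$. Put $A_T=\sum_{S\supset T}v_S\gamma_S$, which is $\gamma_T$ times a real form of degree $k-|T|$.

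For even $k$, the identity $kA=\sum_iA_{\{i\}}$ and the Cauchy–Schwarz inequality give $\beta_k\le\sqrt N\,\beta_{k-1}$.

For odd $k$, strings with even overlap anticommute and cancel in $A^2$. Since

$$\sum_{\emptyset\ne T\subset S\cap S'}(-2)^{|T|}=(-1)^{|S\cap S'|}-1,$$

we have

$$2A^2=-\sum_{T\ne\emptyset}(-2)^{|T|}A_T^2 .$$

The matrix $A$ is Hermitian up to a phase, so $\|A\|^2=\|A^2\|$. Each $S$ contains fewer than $2^k$ nonempty sets $T$, and hence $\beta_k\le C_k\max_{l<k}\beta_l$.

By induction $\beta_q\le CN^{q/4}$. Dividing by $\sqrt M$ gives (2.3). ∎
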